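# Exceptional Costs in Smooth Contextual Bandits: The Exact Hausdorff Dimension of Slow Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-armed contextual bandits with $\beta$-Hölder expected rewards on $[0,1]^d$, where one arm carries a cost. Hu, Kallus and Mao obtained regret $\tilde O(T^{\rho(\alpha)})$, with $\rho(\alpha)=\frac{\beta+d-\alpha\beta}{2\beta+d}$, under a margin condition with exponent $\alpha$, a strong density condition, and regularity of the optimal decision regions. We determine how far these assumptions can be removed when the environment is fixed and the cost varies. With none of the three, one policy attains the same bound at all costs outside a set of zero $\alpha$-dimensional Hausdorff measure, for every $0<\alpha\le1$. We then construct a random environment, independent of the horizon, on which every policy almost surely has regret exponent at least $\rho(\alpha)$ on a set of costs of dimension at least $\alpha$, for all $\alpha$ at once. The margin exponent thus reappears as a dimension. We also find the exact dimension under strong density. For $\alpha<1$ it is $\min(\alpha,d/\beta)$ when the contexts fill the cube, and it acquires a third, curved branch when their support is an arbitrary compact set.

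## 1 Introduction

A clinic learning whom to treat, or a retailer learning whom to offer a discount, faces a contextual bandit problem. It sees a context $X$, chooses between intervening (arm $+1$) and abstaining (arm $-1$), and observes only the outcome of its choice. Intervening has a cost $c$. It is worthwhile when the conditional average treatment effect $\tau(X)$ exceeds $c$.

The difficulty of the problem depends on what happens near the level set $\{\tau=c\}$. The same population, with the same responses, may therefore be easy at one cost and hard at another. For expected rewards of smoothness $\beta\ge1$, the literature offers two kinds of guarantee. Both are described by

$$\rho(\alpha)=\frac{\beta+d-\alpha\beta}{2\beta+d}.$$

**Rates under smoothness alone.** A reduction to regression gives regret $\tilde O(T^{\rho(0)})$ for any context distribution and any cost (Simchi-Levi and Xu, 2022). This is slower than $\sqrt T$ however smooth the rewards are.

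**Fast rates under geometric assumptions.** Hu, Kallus and Mao (2022), henceforth HKM, obtain $\tilde O(T^{\rho(\alpha)}+1)$ under three further conditions. The contexts have a density bounded above and below on its support. The margin condition $\mathbb P(0<|\tau(X)-c|\le t)\le\gamma t^\alpha$ holds. Finally, each optimal decision region fills a fixed fraction of every small ball centered in it. HKM show that dropping the last condition can increase the minimax regret polynomially. The last two conditions concern one level set of an unknown function, and these results do not say at how many levels the fast rate actually fails.

**Our contribution: the dimension of the exceptional costs.** Fix the environment, and call a cost $\alpha$-exceptional if the regret exponent at that cost is at least $\rho(\alpha)$. We compute the smallest Hausdorff dimension of this set that a policy can guarantee. Table 1 gives the answer for all $\beta\ge1$ and $d\ge1$.

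| Context distribution | Dimension, $0<\alpha<1$ | Example |
|---|---|---|
| Arbitrary | $D_1(\alpha)=\alpha$ | $7/8$ |
| Strong density on a compact set | $D_2(\alpha)=\max\left\{\alpha\wedge\frac d\beta,\ 1-\left(2+\frac d\beta\right)\frac{1-\alpha}{1+\alpha}\right\}$ | $5/6$ |
| Strong density on $[0,1]^d$ | $D_3(\alpha)=\alpha\wedge\frac d\beta$ | $1/2$ |

*Table 1: The minimax dimension of the $\alpha$-exceptional costs. At $\alpha=1$ it is $D_i(1)=1$ in every row. The last column is for $d=1$, $\beta=2$ and regret exponent at least $1/4$.*

Each row is attained by one random environment, which serves all horizons and all $\alpha$. The lower bounds hold even if the learner knows the context distribution and observes both rewards.

One policy, which needs to know only $\beta$, matches all three rows. In particular, at almost every cost it has regret $\tilde O(T^{d/(2\beta+d)})$, HKM's rate for $\alpha=1$, under smoothness alone. The examples show exactly how much "almost every" can be strengthened.

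For $\alpha<1$, the three rows agree precisely when $\alpha\beta\le d$, which is the range of HKM's minimax lower bound. In that range density assumptions do not reduce the dimension at all. When $\beta>d$, the middle row rises linearly until $\alpha=d/\beta$, stays flat until $\alpha=(1+2d/\beta)/3$, and then curves up to $1$. The curved branch comes from costs at which strong density and the margin condition with exponent $1$ both hold. It therefore measures the effect of omitting HKM's regularity condition alone.

### 1.1 Related Literature

**Contextual bandits.** Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) treat $\beta\le1$, building on the classification rates of Audibert and Tsybakov (2007). HKM treat $\beta\ge1$ and are the closest work to ours. Later results on adaptivity (Gur et al., 2022) and fairness (Zhang and Wang, 2026) build on their framework. We know of no earlier determination of the dimension of the slow costs.

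In linear bandits, pulls of the optimal arm are known to supply free information under diversity conditions (Hao et al., 2020; Bastani et al., 2021; Papini et al., 2021). Kannan et al. (2018) obtain such diversity by perturbing every context. We leave the contexts untouched and vary one number.

Our algorithm combines familiar parts. Layers of accuracy come from Auer (2002) and Chu et al. (2011). Liu et al. (2021) treat local polynomials as misspecified linear models. Zhang et al. (2023) control misspecification by storing only uncertain samples. Randomizing wherever the better arm is in doubt follows HKM.

**Lower bounds and fractal examples.** Using random signs at infinitely many scales to obtain a lower bound for a fixed distribution is the method of individual lower rates (Antos et al., 2000). Our first example adapts the idea behind Whitney's (1935) function with many critical values. Our second is modeled on the sets of well-approximable numbers of Jarník and Besicovitch (see Falconer, 2003). The value $d/\beta$ enters the upper bounds through the quantitative Sard theorem (Yomdin, 1983; Moreira, 2001).

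### 1.2 Notation

Let $\mathfrak b$ be the largest integer strictly below $\beta$, and $M$ the number of monomials in $d$ variables of degree at most $\mathfrak b$. The norm $\|g\|_\beta$ is the largest supremum norm of a derivative of order at most $\mathfrak b$, plus the largest $(\beta-\mathfrak b)$-Hölder seminorm of a derivative of order $\mathfrak b$.

We write $\mathcal H^s$ for Hausdorff measure, $\dim$ for Hausdorff dimension, and $|u|_p$ for the distance from $u$ to $p\mathbb Z$. A power of two may have a negative exponent. Constants $C$ may change from line to line and never depend on $T$. The notation $\tilde O$ hides powers of $\log T$ and constants that may depend on the instance and the cost.

### 1.3 Organization

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 presents the upper bounds and the matching examples. Section 5 concludes. Complete proofs are in the appendix.

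## 2 The Smooth Contextual Bandit Problem with a Cost

### 2.1 Two-Armed Bandits with a Cost

An instance $\mathbb P$ is a distribution of $(X,Y(+1),Y(-1))\in[0,1]^d\times[0,1]^2$. Rounds are independent draws from $\mathbb P$. In round $t$ the learner sees $X_t$, picks $A_t\in\{\pm1\}$, observes $Y_t=Y_t(A_t)$, and pays a known cost $c\in[-1,1]$ if $A_t=+1$. A policy may be randomized, and may depend on the horizon and, measurably, on $c$.

Let $\mu$ be the law of $X$, let $\eta_a(x)=\mathbb E[Y(a)\mid X=x]$, and let $\tau=\eta_{+1}-\eta_{-1}$. Arm $a$ is optimal on $\mathcal Q_a=\{x\in[0,1]^d:a(\tau(x)-c)\ge0\}$. The regret is

$$R_T(c)=\mathbb E\sum_{t=1}^T|\tau(X_t)-c|\,\mathbb I\{X_t\notin\mathcal Q_{A_t}\}.$$

### 2.2 Smooth Rewards

Fix $\beta\ge1$ and $L>0$.

**Assumption 1 (Smoothness).** The functions $\eta_{\pm1}$ map $[0,1]^d$ to $[0,1]$ and satisfy $\|\eta_{\pm1}-\frac12\|_\beta\le L$.

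HKM state smoothness on the support of $\mu$. We use the usual Hölder ball on the cube, which implies their condition up to constants.

### 2.3 Context Distributions

**Assumption 2 (Strong Density).** The law $\mu$ has a density that lies between two positive constants $\mu_{\min}$ and $\mu_{\max}$ on its compact support $\mathcal X$.

This is HKM's Assumption 3. We consider three nested classes:

- $\mathcal P_1$ contains all instances satisfying Assumption 1.
- $\mathcal P_2$ contains those that also satisfy Assumption 2 for some constants.
- $\mathcal P_3$ contains the instances of $\mathcal P_2$ with $\mathcal X=[0,1]^d$.

We never assume a margin condition or regular decision regions.

### 2.4 Minimax Dimension

**Definition 1 (Exceptional Costs).** For a policy $\pi$, an instance $\mathbb P$ and $0<\alpha\le1$, let

$$\chi(c)=\limsup_{T\to\infty}\frac{\log(1\vee R_T(c))}{\log T},\qquad \mathcal E_\alpha(\pi,\mathbb P)=\{c\in[-1,1]:\chi(c)\ge\rho(\alpha)\}.$$

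The minimax dimension of $\mathcal P_i$ is $\inf_\pi\sup_{\mathbb P\in\mathcal P_i}\dim\mathcal E_\alpha(\pi,\mathbb P)$. A lower bound on minimax regret may use a new instance for each horizon and cost. Here one instance must be hard at infinitely many horizons and uncountably many costs.

### 2.5 On the Relationship of Critical Costs and Smoothness

Suppose $\beta>1$. Call $c$ *noncritical* if every $x\in[0,1]^d$ with $\tau(x)=c$ has a coordinate $i$ with $0<x_i<1$ and $\partial_i\tau(x)\ne0$. Otherwise call it *critical*.

**Proposition 1.** Under Assumption 1 with $\beta>1$, the critical costs have dimension at most $d/\beta$.

Indeed, the quantitative Sard theorem states that if $U\subseteq\mathbb R^j$ is open and $g:U\to\mathbb R$ has locally finite $\|\cdot\|_\beta$ norm with $\beta>1$, then $\dim g(\{\nabla g=0\})\le j/\beta$ (Yomdin, 1983; Moreira, 2001). Apply it to the interior of the cube and to the relative interior of each face. The vertices add finitely many values.

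## 3 CertifyOrFlip: One Algorithm for All Three Classes

### 3.1 The Local Polynomial Estimators

Let the horizon $T\ge4$ be a power of two and put $\Lambda=\log T$. For each *level* $\ell=1,\dots,\log_2T$, set

$$\omega_\ell=2^{-\ell},\qquad h_\ell=\omega_\ell^{1/\beta},\qquad \epsilon_\ell=\Lambda^2\omega_\ell.$$

The cells of level $\ell$ are $Q_z=z+[0,h_\ell)^d$, where $z$ runs over $h_\ell\mathbb Z^d$ shifted by a uniform random point of $[0,h_\ell)^d$. On $Q_z$, let $\phi(x)$ be $M^{-1/2}$ times the vector of monomials of degree at most $\mathfrak b$ in $(x-z)/h_\ell$. Then $\|\phi(x)\|\le1$.

A *register* $(\ell,Q,a)$ consists of a level, a cell of that level meeting the cube, and an arm. It stores some of the samples of that arm in that cell. Summing over the samples stored before round $t$, define

$$V_t=I+\sum_i\phi(X_i)\phi(X_i)^\top,\qquad \hat\eta_t(x)=\phi(x)^\top V_t^{-1}\sum_i\phi(X_i)Y_i,\qquad w_t(x)^2=\phi(x)^\top V_t^{-1}\phi(x).$$

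The *width* $w_t(x)$ is at most $1$ and is nonincreasing in $t$.

### 3.2 Our Algorithm

> **Algorithm 1 (CertifyOrFlip).** For $t=1,\dots,T$:
>
> 1. Observe $X_t$ and toss a fair coin $U_t\in\{\pm1\}$.
> 2. At each level $\ell$, take the two registers whose cell contains $X_t$. Let $\hat\tau_\ell$ be the estimate at $X_t$ for arm $+1$ minus that for arm $-1$. The level *certifies* arm $a$ if both widths at $X_t$ are at most $\Lambda\omega_\ell$ and $a(\hat\tau_\ell-c)\ge\epsilon_\ell$.
> 3. If some level certifies an arm, pull the arm certified by the smallest such level. Otherwise pull $U_t$.
> 4. At each level $\ell$, store $(X_t,Y_t)$ in the pulled arm's register if its width at $X_t$ exceeds $\omega_\ell$.

Step 4 also stores samples from certified rounds, so fine levels learn from pulls that incur no regret. Let $\hat\pi$ be the policy that restarts Algorithm 1 with horizons $4,8,16,\dots$.

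## 4 Theoretical Guarantees: Upper and Lower Bounds on the Minimax Dimension

### 4.1 Upper Bound

#### 4.1.1 Accuracy and free information

**Lemma 1.** Under Assumption 1, for all large $T$, every $c$ and every value of the grid shifts, there is an event $\mathcal G$ of conditional probability at least $1-T^{-2}$ on which every register $(\ell,Q,a)$ satisfies, for all $t\le T$:

(i) $|\hat\eta_t(x)-\eta_a(x)|<\epsilon_\ell/2$ for all $x\in Q\cap[0,1]^d$ with $w_t(x)\le\Lambda\omega_\ell$;

(ii) $t\int_{Q\cap\mathcal Q_a}w_t^2\,\mathbb I\{w_t>\omega_\ell\}\,d\mu\le C\Lambda$.

Statement (i) makes certificates correct. Statement (ii) says that each arm is learned on its own optimal region, whatever the shape of that region.

#### 4.1.2 A regret bound at each cost

Fix a reference measure $\lambda$ with $\mu\le\lambda\le K\mu$ for a constant $K$. Constants may depend on $K$, and we take $\lambda=\mu$ unless stated otherwise. For a level $\ell$, a point $z\in\mathbb R^d$, a Borel set $S\subseteq[0,1]^d$ and $m\in\{1,2,4,\dots,T\}$, define

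$$\Psi_{\ell,m}(z,S)=\sup_{0\le\zeta\le m\lambda|_{S\cap Q_z}}\left\{\log\det\Big(I+\int\phi\phi^\top d\zeta\Big)-\omega_\ell^2\,\zeta(Q_z)\right\}.\tag{1}$$

The supremum is over measures $\zeta$. It is the information available from $S$ in $m$ rounds when each sample is charged $\omega_\ell^2$. It increases with $S$, lies in $[0,C\Lambda]$, and vanishes unless $z\in[-1,1]^d$. It is measurable in $z$, since a countable $L^1$-dense set of densities suffices in (1). Put

$$F_{a,\ell}(u)=\sum_m\int\Psi_{\ell,m}(z,\{a\tau>au\})\,dz,\qquad G_\ell(c)=\sum_{a=\pm1}\big|F_{a,\ell}(c-4\epsilon_\ell)-F_{a,\ell}(c+4\epsilon_\ell)\big|.$$

Each $F_{a,\ell}$ is monotone, takes values in $[0,C\Lambda^2]$, and does not depend on $c$.

**Proposition 2.** Under Assumption 1, for all large $T$, every $c$ and every level $k$, Algorithm 1 satisfies

$$R_T(c)\le1+2T\epsilon_k\,\mu(|\tau-c|<2\epsilon_k)+8\Lambda^2\sum_{\ell\le k}\omega_\ell^{-1-d/\beta}\,G_\ell(c).\tag{2}$$

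A margin condition controls the middle term, and $G_\ell$ plays the role of regularity of the decision regions. Both are bounded by increments of monotone functions, so neither can be large at many costs. At noncritical costs we can say more.

**Lemma 2.** Let $\beta>1$ and let $c$ be noncritical. There is a constant $C_c$, depending on the instance and on $c$, such that:

(i) if $\mathbb P\in\mathcal P_2$, then $\mu(|\tau-c|\le t)\le C_ct$ for all $t>0$;

(ii) if $\mathbb P\in\mathcal P_3$ and $\lambda=\mu_{\max}\mathrm{Leb}|_{[0,1]^d}$, then $G_\ell(c)\le C_c\Lambda^2\epsilon_\ell$ for all $\ell$.

#### 4.1.3 Regret upper bound

Define a second exponent,

$$\rho^\circ(s)=\frac{\beta+d-s\beta}{3\beta+d-s\beta}.$$

**Theorem 1.** The policy $\hat\pi$ has the following properties for every $0<s\le1$.

(i) If $\mathbb P\in\mathcal P_1$, then $R_T(c)=\tilde O(T^{\rho(s)})$ for $\mathcal H^s$-almost every $c$.

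(ii) If $\mathbb P\in\mathcal P_2$ and $\beta>1$, then $R_T(c)=\tilde O(T^{\rho^\circ(s)})$ for $\mathcal H^s$-almost every noncritical $c$.

(iii) If $\mathbb P\in\mathcal P_3$ and $\beta>1$, then $R_T(c)=\tilde O(T^{\rho(1)})$ for every noncritical $c$.

Consequently $\dim\mathcal E_\alpha(\hat\pi,\mathbb P)\le D_i(\alpha)$ for all $\mathbb P\in\mathcal P_i$ and $0<\alpha\le1$.

*Proof sketch.* Outside an $\mathcal H^s$-null set of costs, the increments in (2) are $\tilde O(\omega_\ell^s)$. Lemma 2 improves one or both to $\tilde O(\omega_\ell)$. Optimizing over $k$ gives the three rates. ∎

Part (iii) is close to the setting of HKM's Theorem 2. We prove it so that one policy attains every row of Table 1.

### 4.2 Lower Bound

**Theorem 2.** For each $i\in\{1,2,3\}$ there are instances $\mathbb P_\sigma\in\mathcal P_i$, indexed by a sequence $\sigma$ of independent fair signs, such that for every policy $\pi$, almost surely,

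$$\dim\mathcal E_\alpha(\pi,\mathbb P_\sigma)\ge D_i(\alpha)\qquad\text{for all }0<\alpha\le1.$$

The context law does not depend on $\sigma$. It is absolutely continuous for $i=1$, uniform on a compact set for $i=2$, and uniform on the cube for $i=3$. The conclusion also holds for policies that observe both rewards after each round.

**Corollary 1.** The minimax dimension of $\mathcal P_i$ equals $D_i(\alpha)$. Moreover, almost surely, $\dim\mathcal E_\alpha(\hat\pi,\mathbb P_\sigma)=D_i(\alpha)$ for all $0<\alpha\le1$.

We build these instances from two kinds of pieces.

#### 4.2.1 Hard costs

A *sign family* consists of a measure $\mu=f\,dx$ on the cube, of mass at most $1$, and functions

$$\tau_\sigma=\tau_0+\sum_{j\in J}\sigma_j\psi_j,\qquad\sigma\in\{\pm1\}^J.$$

Here $J$ is countable, each $\psi_j$ is supported in the cube, the series converges absolutely at each point, and $\sup_\sigma\|\tau_\sigma\|_\beta<\infty$ on $[-1,2]^d$.

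The family is *normalized* if $\mu$ is a probability measure and $\|\tau_\sigma\|_\beta\le L\wedge\frac14$ for all $\sigma$. It then defines instances $\mathbb P_\sigma$ with conditionally independent Bernoulli rewards of means $\eta_{-1}=\frac12$ and $\eta_{+1}=\frac12+\tau_\sigma$.

**Definition 2 (Hard Cost).** A cost $c$ is *$\rho$-hard* if there are disjoint finite sets $J_k\subset J$, integers $T_k\to\infty$, and positive numbers $\Delta_k$ and $B_k=T_k^{\rho+o(1)}$, such that for all large $k$:

(a) $T_k\int\psi_j^2\,d\mu\le1$ for every $j\in J_k$.

(b) For every choice of the signs outside $J_k$, there are disjoint Borel sets $S_j$, $j\in J_k$, with $T_k\Delta_k\sum_j\mu(S_j)\ge B_k$, such that $\sigma_j(\tau_\sigma-c)\ge\Delta_k$ on $S_j$ for all values of the signs in $J_k$.

**Lemma 3.** If $c$ is $\rho$-hard for a normalized family, then every policy has $\chi(c)\ge\rho$ on $\mathbb P_\sigma$ for almost every $\sigma$, even if it observes both rewards.

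Say that a family has *type* $(s,\rho)$ if there is a nonzero finite measure $\nu$ on $[0,1]$ such that $\nu$-almost every cost is $\rho$-hard and every Borel set of positive $\nu$-measure has dimension at least $s$.

Both constructions use the same scales. Let $n_1$ be a large power of two and $n_{k+1}=2^{n_k}$. Put

$$\delta_k=2^{-n_k},\qquad r_k=\text{the least power of two}\ge(n_k\delta_k)^{1/\beta},\qquad p_k=n_kr_k.$$

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Given sets of centers $Z_k$, let

$$\tau_\sigma(x)=\tau_0(x)+\sum_{k\ge1}\ \sum_{z\in Z_k}\sigma_{k,z}\,\delta_k\,\psi\Big(\frac{x-z}{r_k}\Big).\tag{3}$$

We call $k$ the *stage*, $z+[-r_k,r_k]^d$ the *box* of a bump, and $z+[-\frac{r_k}2,\frac{r_k}2]^d$ its *plateau*.

#### 4.2.2 A staircase

Let $0<s<1\wedge d/\beta$ and $f=1$. For $i=(n-1)d+j$ with $1\le j\le d$, let $b_i(x)$ be the $n$th binary digit of $x_j$, extended periodically. Let $\tilde b_i$ be its convolution in $x_j$ with a fixed smooth probability kernel, scaled to have support in $(-\xi_n,\xi_n)$, where $\xi_n=2^{-n}/(100dn^2)$. In (3), take

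$$\tau_0=\sum_{i\ge1}2^{-i/s}\,\tilde b_i,$$

and let $Z_k$ consist of the centers of the dyadic subcubes of $[0,1]^d$ of side $p_k$.

**Proposition 3.** This sign family has type $(s,\rho(s))$.

The function $\tau_0$ maps a set of positive volume into a Cantor set of dimension $s$. At those costs a fraction of roughly $\delta_k^s$ of the contexts is nearly tied, and the stage-$k$ signs break the ties.

#### 4.2.3 Nested combs

By Proposition 1, dimensions above $d/\beta$ must come from noncritical costs. We obtain them by shaping the context law.

Let $1/\beta\le s\le1$. In (3), take

$$\tau_0(x)=x_1,\qquad Z_k=\big(p_k\mathbb Z\times(r_k+2r_k\mathbb Z)^{d-1}\big)\cap(0,1)^d.$$

Put $q_k=8\cdot2^{-\lfloor sn_k\rfloor}$ and $\vartheta_k=8\delta_k/q_k\le1$. Let $f(x)=\prod_kf_k(x_1)$, where

$$f_k(u)=\begin{cases}1,&|u|_{p_k}\ge r_k,\\ g_k,&|u|_{p_k}<r_k\text{ and }|u|_{q_k}\le4\delta_k,\\ 0,&\text{otherwise.}\end{cases}$$

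Inside each stage-$k$ box, the contexts lie on thin teeth that fill a fraction $\vartheta_k$ of the box. The *light comb* takes $g_k=1$ and discards the mass between the teeth. The *heavy comb* takes $g_k=1/\vartheta_k$ and moves that mass onto them.

**Proposition 4.** The heavy comb has type $(s,\rho(s))$. The light comb has type $(s,\rho^\circ(s))$, and its density is the indicator of a closed set. For $s=1$, both have $f=1$.

The difficulty is that each stage moves the level set $\{\tau_\sigma=c\}$ by a random amount, far larger than all later teeth. The later teeth cannot be placed in response, because the context law would then reveal the signs. Our scales make each displacement a multiple of all later periods, so the level set lands on a tooth whatever the signs are.

*Proof sketch of Theorem 2.* Place shrunken copies of these families, for rational $s$, in disjoint subcubes. Hardness survives the rescaling. Lemma 3 and Fubini's theorem then show that almost every $\sigma$ is slow at $\nu$-almost every cost, for each of the countably many measures $\nu$. ∎

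## 5 Conclusions

For $0<\alpha\le1$, HKM's rate holds under smoothness alone outside a set of costs of dimension at most $\alpha$, and no policy can guarantee a smaller dimension. Density assumptions help only when $\alpha\beta>d$, and Table 1 gives their exact effect. Observing both rewards does not change any of these dimensions.

The results concern two arms, known smoothness, and the growth exponent of regret on a fixed instance. The lower bounds hold along a sequence of horizons, and we have not optimized logarithmic factors.

## Appendix A. Omitted Proofs

### A.1 Supporting Lemmas

We use three published facts.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\phi_i$ be predictable vectors, and let $e_i$ be adapted, conditionally centered and conditionally $1$-sub-Gaussian. Put $V_t=I+\sum_{i<t}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $t$,

$$\Big\|V_t^{-1/2}\sum_{i<t}e_i\phi_i\Big\|^2\le\log\det V_t+2\log(1/\delta).$$

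**(F2)** (Tsybakov, 2009, Lemma 2.6.) For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

**(F3)** (Falconer, 2003, mass distribution principle.) If $\nu(I)\le C|I|^s$ for all short intervals $I$, then every Borel set of positive $\nu$-measure has dimension at least $s$.

**Lemma 4.** Let $F:\mathbb R\to[0,A]$ be monotone and let $r,y>0$. The set $\{c:|F(c-r)-F(c+r)|>y\}$ is covered by at most $3A/y$ intervals of length $r$.

*Proof.* If $[jr,(j+1)r]$ meets the set, then $|F((j-1)r)-F((j+2)r)|>y$. These increments sum over $j\in\mathbb Z$ to at most $3A$. ∎

**Lemma 5.** Let $0<r\le1$. If the derivatives of $g$ of each order $j\le\mathfrak b+1$ are bounded by $Cr^{-j}$ on $\mathbb R^d$, then $\|g\|_\beta\le C'r^{-\beta}$.

*Proof.* Over a distance $u$, a derivative of order $\mathfrak b$ changes by at most a constant times $r^{-\mathfrak b}(1\wedge u/r)\le r^{-\beta}u^{\beta-\mathfrak b}$. The supremum norms are at most $Cr^{-\beta}$. ∎

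### A.2 Proofs for Section 4.1

**Proof of Lemma 1.** Condition on the shifts. Fix a register, drop the index $\ell$, and let $\delta=T^{-d-3}$. Storing the sample of round $t$ multiplies $\det V_t$ by $1+w_t(X_t)^2$. Since $\log(1+u)\ge u/2$ on $[0,1]$, the number $N$ of stored samples satisfies

$$N\omega^2\le\sum_{t\text{ stored}}w_t(X_t)^2\le2\log\det V_{T+1}\le C\Lambda.\tag{4}$$

*Step I: accuracy.* Taylor expansion at a point of $Q\cap[0,1]^d$ gives $\eta_a=\theta^\top\phi+v$ on that set, with $\|\theta\|\le C$ and $|v|\le Ch^\beta=C\omega$. Write $e_i=Y_i-\eta_a(X_i)$ for stored samples. Then

$$\hat\eta_t(x)-\eta_a(x)=\phi(x)^\top V_t^{-1}\Big(\sum_ie_i\phi(X_i)+\sum_iv(X_i)\phi(X_i)-\theta\Big)-v(x).$$

Whether a sample is stored is determined before its reward is seen. By (F1), with probability at least $1-\delta$ the first sum contributes at most $C\sqrt\Lambda\,w_t(x)$, for all $t$ and $x$.

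We also have $\sum_i(\phi(x)^\top V_t^{-1}\phi(X_i))^2\le w_t(x)^2$. By Cauchy–Schwarz and (4), the second sum contributes at most $C\omega\sqrt N\,w_t(x)\le C\sqrt\Lambda\,w_t(x)$. The term $\theta$ contributes at most $Cw_t(x)$.

If $w_t(x)\le\Lambda\omega$, the total error is at most $C\Lambda^{3/2}\omega$. This is less than $\epsilon/2$ for large $T$.

*Step II: free information.* Let

$$I_t=w_t(X_t)^2\,\mathbb I\{X_t\in Q\cap\mathcal Q_a,\ w_t(X_t)>\omega,\ U_t=a\}\in[0,1].$$

Its conditional mean given the past is

$$\bar I_t=\tfrac12\int_{Q\cap\mathcal Q_a}w_t^2\,\mathbb I\{w_t>\omega\}\,d\mu,$$

which is nonincreasing in $t$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E\exp\sum_{t\le T}(\bar I_t/2-I_t)\le1$. So with probability at least $1-\delta$,

$$\sum_{t\le T}\bar I_t\le2\sum_{t\le T}I_t+2\log(1/\delta).\tag{5}$$

Let $\mathcal G$ be the intersection of the events in both steps over all registers. There are at most $2(3T)^d\log_2T$ registers, so $\mathbb P(\mathcal G^c)\le T^{-2}$ for large $T$.

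On $\mathcal G$, statement (i) holds, and hence every certified arm is strictly optimal. If $X_t\in\mathcal Q_a$ and $U_t=a$, the algorithm therefore pulls $a$. So every round with $I_t>0$ is stored, and $\sum_tI_t\le C\Lambda$ by (4). Now (5) and monotonicity give $t\bar I_t\le C\Lambda$, which is (ii). ∎

**Proof of Proposition 2.** For a level $\ell$ and an arm $a$, put

$$S^-=\{a(\tau-c)>4\epsilon_\ell\},\qquad S^+=\{a(\tau-c)>-4\epsilon_\ell\}.$$

Call round $t$ *charged* to the register $(\ell,Q_z,a)$ if

$$X_t\in Q_z,\qquad |\tau(X_t)-c|<4\epsilon_\ell,\qquad A_t=a,\qquad w_t(X_t)>\Lambda\omega_\ell.$$

A charged round is stored, and its context lies in $S^+\setminus S^-$.

Condition on the shifts and fix a register and $m\in\{1,2,4,\dots,T\}$. Let $N$ be the number of charged rounds in $[m,2m)$. Steps I and II show that

$$\omega_\ell^2\,\mathbb E[N\mathbb I_{\mathcal G}]\le\Psi_{\ell,m}(z,S^+)-\Psi_{\ell,m}(z,S^-).\tag{6}$$

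*Step I: the register dominates every useful design on $S^-$.* Drop the index $\ell$ and write $\Phi(\zeta)$ for the objective in (1). Take any $\zeta\le m\lambda|_{S^-\cap Q_z}$ with $\Phi(\zeta)\ge0$, and let $W=I+\int\phi\phi^\top d\zeta$. Then $\omega^2\zeta(Q_z)\le\log\det W\le C\Lambda$. Since $S^-\subseteq\mathcal Q_a$, Lemma 1(ii) gives, on $\mathcal G$,

$$\operatorname{tr}(V_m^{-1}W)\le M+\omega^2\zeta(Q_z)+Km\int_{Q_z\cap\mathcal Q_a}w_m^2\,\mathbb I\{w_m>\omega\}\,d\mu\le C\Lambda.$$

For large $T$ this implies $W\preceq\frac{\Lambda^2}4V_m$.

*Step II: charged rounds improve the design.* Let $H_t$ be the sum of $\phi(X_i)\phi(X_i)^\top$ over the charged rounds $i\in[m,t)$, and let $H=H_{2m}$. On $\mathcal G$ and for large $T$,

$$W+H_t\preceq\tfrac{\Lambda^2}4(V_m+H_t)\preceq\tfrac{\Lambda^2}4V_t.$$

At a charged round, therefore, $4\omega^2\le\phi(X_t)^\top(W+H_t)^{-1}\phi(X_t)\le1$. Summing the increments of the log-determinant gives

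$$\log\det(W+H\mathbb I_{\mathcal G})-\log\det W\ge2\omega^2N\mathbb I_{\mathcal G}.\tag{7}$$

Define the measure

$$\zeta'(B)=\mathbb E\big[\mathbb I_{\mathcal G}\,\#\{t\in[m,2m)\text{ charged}:X_t\in B\}\big].$$

Each $X_t$ has law $\mu$, so $\zeta'\le m\mu|_{(S^+\setminus S^-)\cap Q_z}$. Thus $\zeta+\zeta'$ is feasible for $S^+$. Also $\int\phi\phi^\top d\zeta'=\mathbb E[H\mathbb I_{\mathcal G}]$ and $\zeta'(Q_z)=\mathbb E[N\mathbb I_{\mathcal G}]$. Take expectations in (7) and use concavity of $\log\det$ to get

$$\Psi_{\ell,m}(z,S^+)\ge\Phi(\zeta+\zeta')\ge\Phi(\zeta)+\omega^2\,\mathbb E[N\mathbb I_{\mathcal G}].$$

Since $\Phi(0)=0$, the restriction $\Phi(\zeta)\ge0$ does not change the supremum over $\zeta$. This proves (6).

*Step III: summing over registers.* Averaging a sum over cells with respect to the uniform shift gives $h_\ell^{-d}$ times the integral over $z$. Let $N_\ell$ count all rounds charged at level $\ell$. Summing (6) over cells, arms and $m$ gives

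$$\mathbb EN_\ell\le\omega_\ell^{-2-d/\beta}G_\ell(c)+T^{-1}.\tag{8}$$

*Step IV: from charged rounds to regret.* Let $E_{t,\ell}$ be the event that no arm is certified in round $t$, that $|\tau(X_t)-c|<4\epsilon_\ell$, and that some arm has level-$\ell$ width above $\Lambda\omega_\ell$ at $X_t$. This event and the widths do not depend on $U_t$. On this event the coin picks such an arm with probability at least $\frac12$, and the round is then charged. Hence $\sum_t\mathbb P(E_{t,\ell})\le2\,\mathbb EN_\ell$.

On $\mathcal G$, regret arises only in uncertified rounds. If such a round has $2\epsilon_\ell\le|\tau(X_t)-c|<4\epsilon_\ell$, then $E_{t,\ell}$ holds, since otherwise level $\ell$ would certify an arm by Lemma 1(i). As $4\epsilon_1>2$, these ranges for $\ell\le k$ cover all gaps of at least $2\epsilon_k$. Therefore

$$R_T(c)\le2T\,\mathbb P(\mathcal G^c)+2T\epsilon_k\,\mu(|\tau-c|<2\epsilon_k)+\sum_{\ell\le k}8\epsilon_\ell\,\mathbb EN_\ell.$$

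Insert (8). The terms not displayed in (2) total at most $(2+8\Lambda^2)/T$, which is at most $1$ for large $T$. ∎

**Proof of Lemma 2.** By compactness of $\{\tau=c\}$, there are finitely many points $x^j$, radii $\kappa_j>0$ and signed coordinate vectors $e^j$ with these properties:

- The open sup-norm balls $B(x^j,\kappa_j)$ cover $\{|\tau-c|\le t_0\}$ for some $t_0>0$.
- On $B(x^j,3\kappa_j)$, the coordinate along $e^j$ stays in $(0,1)$.
- On $B(x^j,3\kappa_j)\cap[0,1]^d$, the derivative of $\tau$ along $e^j$ is at least $\kappa_j$.

(i) Within $B(x^j,\kappa_j)$, each line parallel to $e^j$ meets $\{|\tau-c|\le t\}$ in length at most $2t/\kappa_j$. Fubini's theorem and the density bound give the claim for $t\le t_0$. For $t>t_0$ it is trivial.

(ii) We have $G_\ell\le C\Lambda^2$ and $h_\ell^\beta\le\epsilon_\ell$. So we may assume that $\epsilon_\ell$ and $h_\ell$ are smaller than any given constant depending on the instance and on $c$.

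Fix $a$ and $m$. The difference $\Psi(z,S^+)-\Psi(z,S^-)$ is nonnegative. It vanishes unless $Q_z$ meets $\{|\tau-c|\le4\epsilon_\ell\}$, in which case $z$ lies in some $O_j=B(x^j,\frac32\kappa_j)$.

Let $v=8a\epsilon_\ell e^j/\kappa_j$. For $z\in O_j$, translation by $v$ keeps $Q_z\cap[0,1]^d$ inside the cube and raises $a\tau$ on it by at least $8\epsilon_\ell$. It therefore maps $S^+\cap Q_z$ into $S^-\cap Q_{z+v}$. It also preserves Lebesgue measure and carries the features of $Q_z$ to those of $Q_{z+v}$. Hence $\Psi(z,S^+)\le\Psi(z+v,S^-)$, and

$$\int_{O_j}\big[\Psi(z,S^+)-\Psi(z,S^-)\big]dz\le\int_{(O_j+v)\setminus O_j}\Psi(z,S^-)\,dz\le C_c\,\epsilon_\ell\Lambda.$$

Sum over $j$, $a$ and the $O(\Lambda)$ values of $m$. ∎

**Proof of Theorem 1.** All exponents in the statement are positive. It therefore suffices to bound the regret of Algorithm 1 for all large $T=2^j$ and sum over the restarts.

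Take $\lambda=\mu$. At each level apply Lemma 4 to the three functions $F_{+1,\ell}$, $F_{-1,\ell}$ and $u\mapsto\mu(\tau>u)$, with $A=C\Lambda^2$, $r=4\epsilon_\ell$ and $y=A\Lambda^3r^s$. We find that

$$G_\ell(c)+\mu(|\tau-c|<2\epsilon_\ell)\le C\Lambda^5\epsilon_\ell^s\qquad\text{for all }\ell,\tag{9}$$

except on a union of intervals $I$ with $\sum|I|^s\le9\Lambda^{-3}\log_2T=O(j^{-2})$. This is summable in $j$. So the costs at which (9) fails for infinitely many $j$ have covers with arbitrarily small $\sum|I|^s$, and form an $\mathcal H^s$-null set.

(i) Outside this null set, (2) and (9) give $R_T(c)=\tilde O(T\omega_k^{1+s}+\omega_k^{s-1-d/\beta})$. Choose $\omega_k\asymp T^{-1/(2+d/\beta)}$.

(ii) With Lemma 2(i) for the middle term, the bound becomes $\tilde O(T\omega_k^2+\omega_k^{s-1-d/\beta})$. Choose $\omega_k\asymp T^{-1/(3-s+d/\beta)}$.

(iii) Apply (2) with $\lambda=\mu_{\max}\mathrm{Leb}|_{[0,1]^d}$ and $K=\mu_{\max}/\mu_{\min}$. Both parts of Lemma 2 give $\tilde O(T\omega_k^2+\omega_k^{-d/\beta})$. Choose $\omega_k$ as in (i).

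It remains to bound the dimensions. The case $\alpha=1$ is trivial, so let $\alpha<1$. For $s\in(\alpha,1]$ we have $\rho(s)<\rho(\alpha)$, so $\mathcal E_\alpha$ is $\mathcal H^s$-null by (i). Thus $\dim\mathcal E_\alpha\le\alpha$. This settles $\mathcal P_1$, and all three classes when $\beta\le d$.

Let $\beta>d$. By Proposition 1, the critical costs in $\mathcal E_\alpha$ have dimension at most $\alpha\wedge d/\beta$. In $\mathcal P_3$ there are no others, by (iii).

For $\mathcal P_2$, note that $\rho^\circ$ is strictly decreasing on $(-\infty,1]$ and equals $\rho(\alpha)$ at

$$s^*(\alpha)=1-\Big(2+\frac d\beta\Big)\frac{1-\alpha}{1+\alpha}<\alpha.\tag{10}$$

By (ii), the noncritical costs in $\mathcal E_\alpha$ have dimension at most $s^*(\alpha)\vee0$. Together with the bound for critical costs, this gives $D_2(\alpha)$. ∎

### A.3 Proofs for Section 4.2

**Proof of Lemma 3.** Fix a large $k$ and the signs outside $J_k$, and take the sets $S_j$ of Definition 2. For the policy run with horizon $T_k$ and cost $c$, define

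$$W(\sigma)=\frac{\sum_{t\le T_k}\sum_{j\in J_k}\mathbb P_\sigma(X_t\in S_j,\ A_t\ne\sigma_j)}{T_k\sum_{j\in J_k}\mu(S_j)}\in[0,1].$$

By (b), $R_{T_k}(c)\ge B_kW(\sigma)$.

Bernoulli laws with means $u,v\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(u-v)^2$. Flipping $\sigma_j$ changes $\eta_{+1}$ by $2\psi_j$. By (a), the two laws of the complete data of $T_k$ rounds, with both rewards, have divergence at most $64/3<22$.

Conditioning on $X_t\in S_j$ does not change the law of the earlier rounds. So by (F2), the two conditional error probabilities in round $t$ sum to at least $\frac12e^{-22}$. Put $p=e^{-22}/8$. Averaging over the signs in $J_k$ gives $\mathbb EW\ge2p$, and hence $W\ge p$ with probability at least $p$.

Thus the event $E_k=\{\sigma:R_{T_k}(c)\ge pB_k\}$ has conditional probability at least $p$ given the signs outside $J_k$. Any finite set of indices avoids $J_k$ for all large $k$. So for each $n$, the event $\bigcup_{k\ge n}E_k$ has conditional probability at least $p$ given any finite set of signs. By Lévy's zero-one law it has probability $1$. Almost surely, then, $R_{T_k}(c)\ge pB_k$ infinitely often. ∎

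For the two constructions, take $n_1$ large enough that, with $\delta_0=1$,

$$n_1^{1/\beta}\ge64,\qquad\sum_k\frac2{n_k}\le\frac14,\qquad \delta_k\le r_k\le p_k\le\frac{\delta_{k-1}}{16}.\tag{11}$$

This is possible because $p_k\le2n_k^22^{-n_k/\beta}$, while $\delta_{k-1}=1/n_k$ for $k\ge2$. It follows that $\sum_{j>k}\delta_j\le\delta_k/8$.

Both $r_k$ and $p_k$ equal $\delta_k^{1/\beta+o(1)}$. The quantities $2^k$, $n_k$ and $\prod_{j<k}\delta_j^{-1}\le n_k^2$ are all $\delta_k^{o(1)}$.

In both constructions the boxes of one stage lie in the cube and have disjoint interiors. By Lemma 5, stage $k$ of (3) has norm at most $C\delta_kr_k^{-\beta}\le C/n_k$. This is summable, uniformly in $\sigma$.

**Proof of Proposition 3.**

*Step I: smoothness.* By Lemma 5, $\|\tilde b_i\|_\beta\le C\xi_n^{-\beta}$ for $n=\lceil i/d\rceil$. Since $d/s>\beta$,

$$\|\tau_0\|_\beta\le C\sum_n2^{-nd/s}\,2^{n\beta}n^{2\beta}<\infty.$$

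*Step II: the measure on costs.* Let $\Omega$ be the set of $y\in[0,1)^d$ that lie in no box of any stage and satisfy $|y_j|_{2^{-n}}\ge2\xi_n$ for all $j$ and $n$. Its complement in the cube has volume at most

$$\sum_k(2/n_k)^d+\sum_n\frac{4}{100n^2}<\frac12.$$

Let $\nu$ be the image of $\mathrm{Leb}|_\Omega$ under $\tau_0$.

On $\Omega$ we have $\tau_0=\sum_i2^{-i/s}b_i\in[0,1]$. As $2^{-1/s}<\frac12$, two digit sequences that first differ at index $i$ give sums differing by at least $c_s2^{-i/s}$, for some $c_s>0$. An interval shorter than this determines the first $i$ digits, so it has $\nu$-measure at most $2^{-i}$. Hence $\nu(I)\le C|I|^s$, and (F3) applies.

*Step III: hardness.* Let $c=\tau_0(y)$ with $y\in\Omega$. Let $N$ be the least integer with $2^{-Nd/s}\le\delta_k/4$. Let $\Gamma$ be the dyadic cube containing $y$ whose side $l$ is the largest power of two not exceeding $\xi_N$. Then $l=\delta_k^{s/d+o(1)}$. Since $s/d<1/\beta$, we have $p_k\le l\le r_{k-1}$ for large $k$.

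For $x\in\Gamma$ and $i\le Nd$, the definition of $\Omega$ gives $\tilde b_i(x)=b_i(y)$. Hence

$$|\tau_0(x)-c|\le\sum_{i>Nd}2^{-i/s}\le\delta_k/4.$$

Each box of a stage $j<k$ is a union of dyadic cubes of side $r_j\ge l$ and does not contain $y$. So all earlier bumps vanish on $\Gamma$.

Let $J_k$ index the stage-$k$ bumps centered in $\Gamma$, and let $S_z$ be their plateaus. On $S_z$,

$$\sigma_{k,z}(\tau_\sigma-c)\ge\delta_k-\delta_k/4-\delta_k/8\ge\delta_k/2=:\Delta_k.$$

The plateaus have total volume $(l/n_k)^d=\delta_k^{s+o(1)}$. Condition (a) holds with

$$T_k=\lfloor\delta_k^{-2}(2r_k)^{-d}\rfloor=\delta_k^{-(2+d/\beta)+o(1)}.$$

Condition (b) then holds with $B_k=\delta_k^{-(1-s+d/\beta)+o(1)}=T_k^{\rho(s)+o(1)}$. ∎

**Proof of Proposition 4.** Since $s\ge1/\beta$, we have $q_k\le16\delta_k^{1/\beta}$. By (11),

$$8\delta_k\le q_k\le r_k/4.$$

All scales are powers of two, so each divides every larger one. Also $\vartheta_k=\delta_k^{1-s+o(1)}$.

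*Step I: the density.* Up to a null set, $f_k(u)$ depends only on the binary digits of $u$ with place value in $[\delta_k,p_k)$. These blocks of digits are disjoint, so the $f_k$ are independent under Lebesgue measure on $[0,1]$.

The set $\{|u|_{p_k}<r_k\}$ has measure $2/n_k$, and the teeth fill exactly a fraction $\vartheta_k$ of each of its components. So for both combs,

$$1-2/n_k\le\int f_k\le1,\qquad\int|f_k-1|\le4/n_k.$$

The product therefore converges in $L^1$, and $\int f\le1$. By independence, if $A\subseteq[0,1]$ is a union of dyadic intervals of length $p_{k+1}$, then

$$\frac12\int_A\prod_{j\le k}f_j\ \le\ \int_A\prod_{j\ge1}f_j\ \le\ \int_A\prod_{j\le k}f_j.\tag{12}$$

For the light comb each $f_k$ is the indicator of a closed set, and so is $f$. If $s=1$, then $\vartheta_k=1$ and $f=1$.

*Step II: the measure on costs.* Let $\nu$ be the law of $c=\sum_ic_i2^{-i}$ with the following digits. Set $c_1=0$ and $c_2=1$. Set $c_i=0$ whenever $2^{-i}\in[r_k/4,p_k)\cup[\delta_k,q_k)$ for some $k$. Let all other digits be independent and fair. Every such $c$ lies in $[\frac14,\frac12]$ and satisfies

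$$|c|_{p_k}\le r_k/4,\qquad|c|_{q_k}\le\delta_k\qquad\text{for all }k.\tag{13}$$

Consider the first $n$ digits, for large $n$. Let $k$ be the last stage that fixes one of them, so that $n\ge n_k/(2\beta)$. The number of fixed digits among them is at most

$$n_{k-1}+(\log_2n_k+2)+\big((n\wedge n_k)-sn_k+4\big)_+\le(1-s)n+O(\log n).$$

Thus $\nu(I)\le C_{s'}|I|^{s'}$ for every $s'<s$. By (F3), every Borel set of positive $\nu$-measure has dimension at least $s$.

*Step III: following the level set.* Fix such a $c$ and a stage $k$, and write $x=(x_1,x')$. Let $\Omega_k\subseteq[0,1]^{d-1}$ consist of those $x'$ whose coordinates all lie within $r_j/2$ of $r_j+2r_j\mathbb Z$, for every $j\le k$. By independence of digits it has volume $2^{-k(d-1)}$. When $d=1$, there is no $x'$ and this factor is $1$.

For $x'\in\Omega_k$, define recursively

$$y_1=c,\qquad z_j=\text{the point of }Z_j\text{ nearest to }(y_j,x'),\qquad y_{j+1}=y_j-\delta_j\sigma_{j,z_j}.$$

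Both $y_k$ and $z_k$ depend only on $c$, $x'$ and the signs of stages before $k$. Each $\delta_i$ with $i<j$ is a multiple of $p_j$ and of $q_j$. So (13) gives $|y_j|_{p_j}\le r_j/4$ and $|y_j|_{q_j}\le\delta_j$. Since $|y_j-c|\le2\delta_1$, the multiple of $p_j$ nearest to $y_j$ lies in $(0,1)$ and is the first coordinate of $z_j$.

Let

$$S=\{x:x'\in\Omega_k,\ |x_1-y_k|\le\delta_k/4\}.$$

For $z\in Z_k$, let $S_z$ be the possibly empty part of $S$ on which $z_k=z$.

For $x\in S$ and $j\le k$ we have $|x_1-y_j|\le2\delta_j\le r_j/4$. Hence $x$ lies on the plateau of the stage-$j$ bump at $z_j$. Also $|x_1|_{q_j}\le3\delta_j$, so $f_j(x_1)=g_j$.

The first $k-1$ stages of (3) thus add up to $c-y_k$ at $x$, and

$$\big|\tau_\sigma(x)-c-\delta_k\sigma_{k,z_k}\big|\le|x_1-y_k|+\sum_{j>k}\delta_j\le\delta_k/2.$$

So $\sigma_{k,z}(\tau_\sigma-c)\ge\delta_k/2=:\Delta_k$ on $S_z$.

*Step IV: the exponents.* Let $J_k$ index all stage-$k$ bumps, and put $\bar g_k=\prod_{j\le k}g_j$. For each $x'\in\Omega_k$, the section of $S$ is an interval of length $\delta_k/2$. It contains dyadic intervals of length $p_{k+1}$ with total length at least $\delta_k/4$. By (12),

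$$\mu(S)\ge2^{-k(d-1)}\,\bar g_k\delta_k/8.$$

Again by (12), each stage-$k$ box has mass at most $\bar g_k\vartheta_k(2r_k)^d$. So (a) holds with

$$T_k=\big\lfloor\big(\delta_k^2\,\bar g_k\vartheta_k(2r_k)^d\big)^{-1}\big\rfloor.$$

The factor $\bar g_k$ cancels in $T_k\Delta_k\mu(S)$, and (b) holds with $B_k=\delta_k^{-(1-s+d/\beta)+o(1)}$ for both combs.

For the heavy comb, $\bar g_k\vartheta_k=\bar g_{k-1}=\delta_k^{o(1)}$. Then $T_k=\delta_k^{-(2+d/\beta)+o(1)}$ and $B_k=T_k^{\rho(s)+o(1)}$.

For the light comb, $\bar g_k=1$. Then $T_k=\delta_k^{-(3-s+d/\beta)+o(1)}$ and $B_k=T_k^{\rho^\circ(s)+o(1)}$. ∎

**Proof of Theorem 2.**

*Step I: the pieces.* For $i=3$, take the staircases for all rational $s\in(0,1\wedge d/\beta)$, together with the comb for $s=1$. For $i=2$, add the light combs for all rational $s\in[1/\beta,1]$. For $i=1$, add the heavy combs for these $s$ instead. Enumerate the chosen families as $(f^{(n)},\tau^{(n)}_\sigma)$, with types $(s_n,\rho_n)$ and independent signs.

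*Step II: gluing.* Choose disjoint cubes $u_n+l_n[-1,2]^d$ inside $[0,\frac12]^d$. Let $\varphi$ be smooth, equal to $1$ on $[0,1]^d$, and supported in $(-1,2)^d$. Define

$$\tau_\sigma(x)=\sum_na_n\,\big(\varphi\,\tau^{(n)}_\sigma\big)\Big(\frac{x-u_n}{l_n}\Big).$$

Choose $a_n\in(0,1]$ so small that the $n$th term has norm at most $2^{-n}(L\wedge\frac14)$ for all signs.

Let $\mu$ have density proportional to $f^{(n)}((x-u_n)/l_n)$ on the open cube $u_n+l_n(0,1)^d$, and to $1$ elsewhere in $[0,1]^d$. The normalizing factor lies in $[1,2]$. This gives a normalized sign family.

For $i=3$, $\mu$ is uniform on the cube. For $i=2$, it is uniform on the cube minus an open set, and hence uniform on its compact support. In every case $\mathbb P_\sigma\in\mathcal P_i$.

If $c$ is $\rho_n$-hard for the $n$th family, then $a_nc$ is $\rho_n$-hard for the glued family. Indeed, the integrals in (a) are multiplied by at most $2a_n^2l_n^d\le1$, and $B_k$ is multiplied by a positive constant independent of $k$. So the glued family has every type $(s_n,\rho_n)$, with rescaled measures $\nu_n$.

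*Step III: exchanging the quantifiers.* Fix a policy. The exponent $\chi$ is jointly measurable in $(c,\sigma)$. By Lemma 3 and Fubini's theorem, almost every $\sigma$ satisfies $\chi(c)\ge\rho_n$ for $\nu_n$-almost every $c$, for all $n$. For such $\sigma$ and every $\alpha$,

$$\dim\mathcal E_\alpha(\pi,\mathbb P_\sigma)\ge\sup\{s_n:\rho_n\ge\rho(\alpha)\}.$$

At $\alpha=1$, the comb with $s=1$ makes this supremum $1$. Now let $\alpha<1$.

- In all three cases, the staircases make the supremum at least $\alpha\wedge d/\beta=D_3(\alpha)$.
- For $i=1$, every rational $s\in(0,\alpha)$ is either below $d/\beta$ or at least $1/\beta$. So the type $(s,\rho(s))$ is present, and the supremum is at least $\alpha=D_1(\alpha)$.
- For $i=2$, it remains to consider $s^*(\alpha)>\alpha\wedge d/\beta$. By (10), this forces $s^*(\alpha)>d/\beta\ge1/\beta$. The light combs with rational $s\uparrow s^*(\alpha)$ have $\rho^\circ(s)\ge\rho(\alpha)$. So the supremum is at least $s^*(\alpha)=D_2(\alpha)$. ∎
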